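# A global data rate theorem for asymptotically controllable nonlinear systems over networks with large delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global stabilization of a known $C^1$ nonlinear system whose state is transmitted through a noiseless digital channel with delay. We make two assumptions, both necessary: the unforced system is forward complete, and the system is globally asymptotically controllable with vanishing controls. The minimal data rate is then independent of the delay. It is the larger of two numbers: the classical rate given by the unstable eigenvalues at the equilibrium, and the least rate at which escape to infinity can be prevented. The eigenvalue rate is therefore the exact global rate whenever the free motions are bounded, even if they are chaotic. This remains true when feedforward blocks without exponentially unstable modes are added. For Lur'e systems with a controllable linear part, unconstrained input, and a bounded nonlinearity whose slope vanishes at infinity, we obtain a closed formula in terms of the linearizations at the origin and at infinity.

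## 1 Introduction

How many bits per unit of time must reach the actuator if a system is to be stabilized? For a stabilizable linear system with dynamic matrix $A$, the threshold is
$$
H(A)=\frac1{\ln 2}\sum_{\lambda}\max\{\operatorname{Re}\lambda,0\},\tag{1}
$$
where the eigenvalues are counted with multiplicity [19, 22]. Nair, Evans, Mareels and Moran [20] showed, in discrete time, that the eigenvalue formula also governs the *local* stabilization of a nonlinear system with controllable linearization (see also [13]).

Much less is known away from the equilibrium. The schemes of [8, 15] work on large sets, but their rates depend on Lipschitz constants over the region visited by the state. The stabilization entropies of [3, 4] have upper and lower estimates which in general do not match. Invariance entropy [5, 12] and recurrence entropy [21] concern a prescribed compact set. Kawan and Yüksel [14], writing about stochastic systems, observe that linearization has been of little use for global problems.

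The exact non local results that we know of concern feedforward systems. De Persis [6] showed that a chain of integrators with higher order feedforward terms can be stabilized at an arbitrarily small rate, and Ling, Lemmon and Lin [16] reduced the packets to one bit. In [7], our starting point, De Persis used the nested saturation design of [17] to obtain semi-global stabilization of this class at an arbitrarily small rate and with an arbitrarily large delay. That paper also draws attention to the lack of a non local data rate theorem for nonlinear systems.

Here we prove such a theorem. For every asymptotically controllable $C^1$ system with forward complete free motions, the minimal rate for global stabilization is
$$
R^*=\max\{H(A),R_\infty\},
$$
whatever the delay. The matrix $A$ is the Jacobian at the equilibrium, and the linearization need not be stabilizable. The number $R_\infty$ is the least rate at which the state can be kept from tending to infinity. Under the same assumptions, we compute $R^*$ in three cases.

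- If the free motions are bounded, then $R^*=H(A)$. Instability elsewhere in the state space requires no additional rate.
- Adding a feedforward block with no exponentially unstable mode leaves $R^*$ unchanged. Every asymptotically controllable system made of such blocks is thus globally stabilizable at any positive rate.
- For Lur'e systems with a controllable linear part, unconstrained input, and a bounded nonlinearity whose slope vanishes at infinity, $R^*$ is the larger of $H(A)$ and the eigenvalue rate of the observable linear part.

We also exhibit a smooth planar feedforward system, with one unstable mode and controllable linearization, for which $R^*=\infty$.

The schemes in [6, 7, 8, 15] make the decoder track the state at all times, so they pay for the instability of every region that the state crosses. This can be avoided. As in predictor feedback [11], the encoder can describe where the state will be when the message has arrived. If the state keeps returning to a compact set, a message of fixed length suffices to bring it near the origin, however slowly the message is sent.

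Section 2 describes the channel, and Section 3 states the results. Section 4 collects three estimates, which are used in the analysis of Section 5. Three complementary statements, one of them on robustness, are proved in the Appendix.

**Notation.** The symbol $|x|$ denotes a Euclidean norm, $\|F\|$ the induced matrix norm, and $\#Q$ the cardinality of $Q$. The number $H(F)$ is defined by (1) for any square matrix. A *control* is a measurable function on $\mathbb R_+$, with values in the input set, which is bounded on bounded intervals. A *word* is the restriction of a control to an interval $[0,\tau)$, possibly empty. We write $w*u$ for $w$ followed by $u$, and $0_\tau$ for the zero word of length $\tau$.

We use the standard characterization of $\mathcal{KL}$ estimates. A family of signals indexed by the initial state admits such an estimate if it is uniformly bounded and tends to zero uniformly on each ball of initial states, and its supremum over time tends to zero with the initial state.

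## 2 Preliminaries

Consider the system
$$
\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m,\tag{2}
$$
where $f$ is $C^1$ on $\mathbb R^n\times\mathbb R^m$, $0\in U$ and $f(0,0)=0$. The set $U$ may be bounded. Put $A=\partial_xf(0,0)$ and $B=\partial_uf(0,0)$. The solution is denoted by $\varphi(t,x,u)$, with $|\varphi|=\infty$ from a finite escape time on. Solutions with $u=0$ are called *free motions*. We assume:

**(A1)** Every free motion exists for all $t\ge0$.

**(A2)** There is $\beta\in\mathcal{KL}$ such that every $x\in\mathbb R^n$ has a control $u_x$ with
$$
|\varphi(t,x,u_x)|+|u_x(t)|\le\beta(|x|,t),\qquad t\ge0.\tag{3}
$$

Note that (3) forces $u_0=0$.

### 2.1 Channels with delay

A *channel* is a nondecreasing function $b:\mathbb R_+\to\mathbb Z_+$ which vanishes on some initial interval. The value $b(t)$ is the number of bits delivered by time $t$. An *encoder* maps the initial state to an infinite binary sequence. A *decoder* maps binary sequences to controls, in such a way that the control on $[0,t)$ depends only on the first $b(t)$ bits. Since the closed loop is deterministic, encoders which keep measuring the state are also of this form.

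In [7], packets of $N(t_k)$ bits leave at times $t_k$ and arrive $\theta$ units of time later. This is the channel
$$
b(t)=\sum_{t_k+\theta\le t}N(t_k),
$$
and $\limsup_{t\to\infty} b(t)/t$ is the average data rate used there. The upper and lower limits of $b(t)/t$ do not depend on $\theta$. Time-varying delays with a known bound reduce to this case by buffering.

### 2.2 Sets of controls

As in the theory of invariance entropy [5], we count controls. For a nonempty set $\mathcal U$ of controls, let $N_{\mathcal U}(t)$ be the number of distinct restrictions of its elements to $[0,t)$, and put
$$
\operatorname{rate}(\mathcal U)=\limsup_{t\to\infty}\frac1t\log_2N_{\mathcal U}(t).
$$
If $R>\operatorname{rate}(\mathcal U)$, then $N_{\mathcal U}(t)\le c\,2^{Rt}$ for some $c$ and all $t$. The controls produced by a decoder satisfy $N_{\mathcal U}(t)\le2^{b(t)}$.

The next lemma gives a converse. Its proof is a form of alphabetic coding [9]. Stronger coding results of this kind are known in algorithmic information theory [1].

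**Lemma 1.** *If $\operatorname{rate}(\mathcal U)<\liminf_{t\to\infty} b(t)/t$, there are $t_0>0$ and a decoder whose range contains $0_{t_0}*u$ for every $u\in\mathcal U$.*

*Proof.* Choose $R$ strictly between the two numbers. For $k=1,2,\dots$ in turn, order the restrictions to $[0,k)$ so that two restrictions which already differ on $[0,k-1)$ keep their order. Let $\nu_k(u)\in\{0,\dots,N_{\mathcal U}(k)-1\}$ be the rank of the restriction of $u$. Put $b_k=\lceil Rk\rceil+q$, with the integer $q$ so large that $\sum_kN_{\mathcal U}(k)2^{-b_k}<1$. Define
$$
c(u)=\sum_{k\ge1}\nu_k(u)2^{-b_k}\in[0,1).
$$
Suppose that $u$ and $v$ differ on $[0,k)$, say $\nu_k(u)<\nu_k(v)$. Then $\nu_j(u)\le\nu_j(v)$ for every $j$, so $c(v)-c(u)\ge2^{-b_k}$. Hence the first $b_k$ binary digits of $c(u)$ determine $u$ on $[0,k)$.

Choose $t_0$ so large that $b(t_0+k-1)\ge b_k$ for all $k\ge1$. The decoder applies zero until $t_0$. On $[t_0+k-1,t_0+k)$ it applies the piece of control determined by the first $b_k$ bits, or zero if these bits match no element of $\mathcal U$. ∎

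## 3 Main result

*Definition.* System (2) is *globally stabilizable* over the channel $b$ if there are an encoder, a decoder and $\hat\beta\in\mathcal{KL}$ such that, for every initial state,
$$
|x(t)|+|u(t)|\le\hat\beta(|x(0)|,t),\qquad t\ge0.\tag{4}
$$
It is *semi-globally stabilizable* over $b$ if, for every $r$, there are an encoder, a decoder and $\hat\beta$ for which (4) holds when $|x(0)|\le r$. The convergence is *exponential* if, for some $\delta>0$, the quantity $e^{\delta t}(|x(t)|+|u(t)|)$ is uniformly bounded on each ball of initial states.

*Remark.* Both assumptions are necessary for global stabilizability. This is clear for (A2). Before the first bit arrives, the control is the same for all initial states, and it is zero by (4) with $x(0)=0$. All free motions therefore exist on a common interval, which implies (A1).

*Remark.* In the semi-global problem the channel is the same for all $r$. If the first packet could grow with $r$, it could name a word which steers the state close to the origin, and only the local problem would remain.

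Call a set $\mathcal U$ of controls *confining* if
$$
\liminf_{k\to\infty,\ k\in\mathbb Z_+}\ \inf_{u\in\mathcal U}|\varphi(k,x,u)|<\infty\qquad\text{for every }x\in\mathbb R^n.\tag{5}
$$
This condition does not involve the equilibrium. It requires neither bounded trajectories nor uniformity in $x$. Define
$$
R_\infty=\inf\{\operatorname{rate}(\mathcal U):\mathcal U\text{ is confining}\},\qquad R^*=\max\{H(A),R_\infty\}\in[0,\infty].
$$

**Theorem 1.** *Let system (2) satisfy (A1) and (A2), and let $b$ be a channel.*

*(i) If $\liminf_{t\to\infty}b(t)/t>R^*$, the system is globally stabilizable over $b$. If also $(A,B)$ is stabilizable and $0$ is interior to $U$, the convergence can be made exponential.*

*(ii) If $\limsup_{t\to\infty}b(t)/t<R^*$, the system is not semi-globally stabilizable over $b$.*

When the free motions are bounded, the set $\{0\}$ is confining, and so $R^*=H(A)$.

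*Example 1.* Consider the Lorenz system with one input,
$$
\dot x_1=10(x_2-x_1),\qquad \dot x_2=28x_1-x_2-x_1x_3+u,\qquad \dot x_3=x_1x_2-\tfrac83x_3,
$$
and the equilibrium $(\sqrt{72},\sqrt{72},27)$. The free motions are bounded, and the feedback which imposes $\dot x_2=\sqrt{72}-x_2$ gives (A2). The unstable eigenvalues are approximately $0.094\pm10.19i$, so the minimal rate for global stabilization is about $0.27$ bits per unit of time. At the saddle $x=0$, which lies on the chaotic attractor, formula (1) gives about $17$. That number has no influence on $R^*$.

Feedforward systems usually have unbounded free motions. To treat them, consider the cascade
$$
\dot z=g(z,y,u),\qquad \dot y=f_0(y,u).\tag{6}
$$
If it satisfies (A1) and (A2), so does the $y$-subsystem, whose minimal rate we denote by $R_y^*$. The $y$-subsystem may be absent, in which case $R_y^*=0$.

**Theorem 2.** *Let (6) satisfy (A1) and (A2). Suppose that one of the following holds.*

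*(a) $g(z,y,u)=Fz+g_0(y,u)$, and $F$ has no eigenvalue with positive real part.*

*(b) The linearization of the $y$-subsystem is stabilizable, $0$ is interior to $U$, and there are a proper $C^1$ function $W\ge0$ and a continuous function $\gamma$ such that*
$$
\nabla W(z)\cdot g(z,y,u)\le(1+W(z))\,(|y|+|u|)\,\gamma(y,u).
$$

*Then $R^*=\max\{H(A),R_y^*\}$. In case (a), this equals $R_y^*$.*

Condition (b) is a growth condition of the type used in forwarding [10, 18]. Repeated use of (a) gives the following.

**Corollary 1.** *Consider*
$$
\dot x_i=F_ix_i+g_i(x_{i+1},\dots,x_\nu,y,u),\quad i=1,\dots,\nu,\qquad\dot y=f_0(y,u).
$$
*Suppose that no $F_i$ has an eigenvalue with positive real part, that the free motions of $y$ are bounded, and that (A2) holds. Then $R^*=H(A)$. If $y$ is absent, the system is globally stabilizable over every channel with $\liminf b(t)/t>0$.*

*Remark.* The systems of [7] satisfy (A2) by the nested saturation design [17, 23], and their linearization is controllable. For them we obtain global stabilization, with exponential convergence, at any positive rate and any delay. Corollary 1 also applies to systems such as $\dot x_1=x_2^3$, $\dot x_2=u$, whose linearization is not stabilizable. Unlike [7], we do not give explicit controller parameters.

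In the next class, either term of the maximum can dominate. Consider the Lur'e system
$$
\dot x=Fx+Bu+g(Cx),\qquad U=\mathbb R^m,\qquad g(0)=0.\tag{7}
$$
Let $F_o$ be the map induced by $F$ on the quotient of $\mathbb R^n$ by the unobservable subspace of $(C,F)$.

**Theorem 3.** *Suppose that $(F,B)$ is controllable, that $g$ is bounded and $C^1$ with $Dg(s)\to0$ as $|s|\to\infty$, and that (7) satisfies (A2). Then*
$$
R^*=\max\{H(F+Dg(0)C),\ H(F_o)\}.
$$

*Remark.* If $g$ takes values in the range of $B$, it can be cancelled by feedback, and (A2) is automatic. Theorem 3 shows that the global rate is not additive over independent plants. For $a>0$, each of the systems $\dot x_1=ax_1+u_1$ and $\dot x_2=a(x_2-\tanh x_2)+u_2$ has minimal rate $a/\ln2$, and so does their product.

The condition on $F$ in Theorem 2(a) cannot be dropped.

*Example 2.* The feedforward system
$$
\dot z=z+\frac{u_1}{1+e^{u_1^2}y^2},\qquad\dot y=u_2,\qquad U=\mathbb R^2,\tag{8}
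$$
satisfies (A1) and (A2), with $A=\operatorname{diag}(1,0)$ and $B=I$. Nevertheless $R_\infty=\infty$, so no channel of finite rate stabilizes it semi-globally. The proof is in the Appendix.

Two further consequences of Theorem 1 are also proved in the Appendix. The first says that, with bounded inputs, the dynamics between the origin and infinity do not affect the minimal rate.

**Corollary 2.** *Let $U$ be compact. Suppose that two systems satisfy (A1) and (A2), coincide outside a compact set of states, and have the same value of $H(A)$. Then they have the same $R^*$.*

The second says that the use of prediction is compatible with robustness to small disturbances.

**Corollary 3.** *Assume (A1) and (A2). Let one bit be sent every $1/R$ units of time, with $R>R^*$, and be received after a delay $\theta>0$. Then there are an encoder which samples the state periodically, a decoder, and $\hat\beta\in\mathcal{KL}$, such that (4) holds globally and the following is true. For all $r,\varepsilon>0$ there is $\delta>0$ such that the closed-loop solutions of $\dot x=f(x,u)+d(t)$ with $|x(0)|\le r$ and $|d(t)|\le\delta$ satisfy*
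$$
|x(t)|+|u(t)|\le\hat\beta(|x(0)|,t)+\varepsilon,\qquad t\ge0.
$$

## 4 Counting and volume estimates

We first bound the cost of passing from one set of controls to another. Given nonempty finite sets of words $W_0,W_1,\dots$, put
$$
\mathcal U*_W\mathcal V=\{u|_{[0,k)}*w*v:\ u\in\mathcal U,\ k\in\mathbb Z_+,\ w\in W_k,\ v\in\mathcal V\}.
$$
We write $\mathcal U*\mathcal V$ when each $W_k$ contains only the empty word.

**Lemma 2.** *With $\mu=\limsup_k k^{-1}\log_2\#W_k$,*
$$
\operatorname{rate}(\mathcal U*_W\mathcal V)\le\max\{\operatorname{rate}(\mathcal U)+\mu,\ \operatorname{rate}(\mathcal V)\}.
$$

*Proof.* The number of restrictions to $[0,t)$ is at most
$$
N_{\mathcal U}(t)+\sum_{0\le k<t}N_{\mathcal U}(k)\,\#W_k\,N_{\mathcal V}(t-k).
$$
If $R$ exceeds the stated maximum, each term is at most $c\,2^{Rt}$, with $c$ independent of $k$ and $t$. There are at most $t+2$ terms. ∎

**Lemma 3.** *Fix a square matrix $F$ and $c,\varepsilon>0$. As $t\to\infty$, the set of points*
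$$
e^{Ft}z+\int_0^te^{F(t-s)}d(s)\,ds,\qquad |z|\le t,\quad|d(s)|\le c,
$$
*can be covered by $2^{(H(F)+o(1))t}$ balls of radius $\varepsilon$.*

*Proof.* Split the space into invariant subspaces according to the real part $\alpha$ of the eigenvalues. The component in such a subspace is bounded by a polynomial in $t$ times $e^{\max\{\alpha,0\}t}$. Cover the range of each component by a grid of small fixed mesh, and multiply the cardinalities. ∎

The lower bounds use a standard cone argument, in a form which needs no measurability of the encoder. Suppose $H(F)>0$. Let $E_+$ be the invariant subspace of the eigenvalues with positive real part, and $E_-$ that of the other eigenvalues. Write $x=x_++x_-$ accordingly. Choose an inner product for which these subspaces are orthogonal and, for some $\lambda_+>\lambda_->1$,
$$
|e^Fx_+|\ge\lambda_+|x_+|,\qquad|e^Fx_-|\le\lambda_-|x_-|.
$$
This norm is understood wherever the next lemma is used. Call a set $S$ *flat* if $|x_--x_-'|\le|x_+-x_+'|$ for all $x,x'\in S$. Let $\operatorname{vol}S$ be the outer Lebesgue measure, in $E_+$, of $\{x_+:x\in S\}$.

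**Lemma 4.** *For every $R<H(F)$ there is $\eta>0$ with the following property. If $S$ is flat and a map $\Phi$ satisfies*
$$
|\Phi(x)-\Phi(x')-e^F(x-x')|\le\eta|x-x'|,\qquad x,x'\in S,\tag{9}
$$
*then $\Phi(S)$ is flat and $\operatorname{vol}\Phi(S)\ge2^R\operatorname{vol}S$.*

*Proof.* Put $\Delta=x-x'$ and $\Delta'=\Phi(x)-\Phi(x')$. Since $|\Delta|\le2|\Delta_+|$,
$$
|\Delta'_+|\ge(\lambda_+-2\eta)|\Delta_+|,\qquad|\Delta'_-|\le(\lambda_-+2\eta)|\Delta_+|.
$$
Thus $\Phi(S)$ is flat if $4\eta<\lambda_+-\lambda_-$. Moreover,
$$
|e^F\Delta_+|\le\kappa|\Delta'_+|,\qquad\kappa=1+\frac{2\eta}{\lambda_+-2\eta}.
$$
The map $\Phi(x)_+\mapsto e^Fx_+$ is therefore well defined and $\kappa$-Lipschitz, so it multiplies outer measure by at most $\kappa^{\dim E_+}$. The determinant of $e^F$ on $E_+$ is $2^{H(F)}$. Hence
$$
2^{H(F)}\operatorname{vol}S\le\kappa^{\dim E_+}\operatorname{vol}\Phi(S),
$$
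and it suffices to take $\eta$ small. ∎

## 5 Analysis

Assumptions (A1) and (A2) are in force throughout this section. Call a set of controls *stabilizing on a ball* centered at the origin if it contains, for each $x$ in that ball, a control satisfying (3) with a common $\mathcal{KL}$ function. Call it *stabilizing* if this holds on all of $\mathbb R^n$.

Continuity of $\partial_xf$ and Gronwall's inequality give the following fact. For all $T,\eta>0$ there is $\rho>0$ such that the difference $\Delta$ of two solutions driven by the same control satisfies
$$
|\Delta(s+T)-e^{AT}\Delta(s)|\le\eta|\Delta(s)|,\tag{10}
$$
provided that both solutions and the control have norm at most $\rho$ on $[s,s+T]$.

We start with the local lower bound, which is essentially known [13, 20].

**Lemma 5.** *If $\mathcal U$ is stabilizing on some ball, then $\operatorname{rate}(\mathcal U)\ge H(A)$.*

*Proof.* We may assume $H(A)>0$. Fix $R<H(A)$. Take $\eta$ from Lemma 4 with $F=A$, and $\rho$ from (10) with $T=1$. Choose a disc $D\subset E_+$ about the origin so small that the stabilized solutions from $D$, and their controls, always have norm at most $\rho$.

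Partition $D$ into at most $N_{\mathcal U}(k)$ cells according to the control used on $[0,k)$. Each cell is flat, and its image at time $k$ lies in the ball of radius $\rho$. By $k$ applications of Lemma 4, each cell has volume at most $c\,2^{-Rk}$. Hence $0<\operatorname{vol}D\le c\,N_{\mathcal U}(k)2^{-Rk}$, which gives $\operatorname{rate}(\mathcal U)\ge R$. ∎

For the local upper bound we use a zooming estimator, as in [2, 15, 22]. Since no linear stabilizer need exist, we apply the open-loop controls of (A2) over horizons which grow slowly enough for the estimate to remain useful.

**Proposition 1.** *For every $R>H(A)$ there are $r_0>0$ and a set $\mathcal L$ with $\operatorname{rate}(\mathcal L)\le R$ which is stabilizing on $\{|x|\le r_0\}$. If $(A,B)$ is stabilizable and $0$ is interior to $U$, the convergence can be made exponential.*

*Proof.* *Parameters.* By Lemma 3, there are $T\ge1$ and a finite set $Q\ni0$, with $\#Q\le2^{RT}$, such that $e^{AT}x$ is within $1/4$ of $Q$ whenever $|x|\le1$. Take $\rho$ from (10) with $\eta=1/4$. Let $L>0$ be a Lipschitz constant of $f$ in $x$ on $\{|x|\le\rho,\ |u|\le\rho\}$. Choose in turn $\sigma>0$, an integer $p\ge1$, and $r_0>0$ so that
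$$
\sigma\le\beta(\sigma,0)\le\rho/2,\qquad\beta(\sigma,pT)\le\sigma/2,\qquad r_0e^{LpT}\le\sigma/4.
$$
With $\alpha=\ln2/(2LT)$, define
$$
k_0=0,\qquad p_j=p+\lfloor\alpha k_j\rfloor,\qquad k_{j+1}=k_j+p_j,\qquad\varepsilon_j=r_0e^{LpT}2^{-k_j/2}.
$$
Then $p_j\to\infty$, $\varepsilon_j\to0$, and
$$
r_02^{-k_j}e^{Lp_jT}\le\varepsilon_j\le\sigma/4\le\rho/8.\tag{11}
$$

*Construction.* For $|x(0)|\le r_0$ we define estimates $\xi_k$, starting from $\xi_0=0$, such that
$$
|x(kT)-\xi_k|\le r_02^{-k}.\tag{12}
$$
On the interval $I_j=[k_jT,k_{j+1}T)$, apply the control $u_{\xi_{k_j}}(t-k_jT)$ of (A2). Let $\xi_{k+1}^-$ be the value at time $(k+1)T$ of the solution which starts from $\xi_k$ at time $kT$ under the applied control. Set
$$
\xi_{k+1}=\xi_{k+1}^-+r_02^{-k}q_k,
$$
where $q_k\in Q$ is chosen so that (12) holds at $k+1$. We take $q_k=0$ whenever this is possible.

We check by induction on $j$ that such choices exist and that $|\xi_{k_j}|\le\sigma$. Let $\bar x$ be the solution on $I_j$ which starts from $\xi_{k_j}$. By (3), $|\bar x|+|u|\le\rho/2$. By Gronwall's inequality, (11) and (12), $|x-\bar x|\le\varepsilon_j\le\rho/8$ on $I_j$. On each subinterval $[kT,(k+1)T]$, taken in turn, the solution from $\xi_k$ stays within $r_02^{-k}e^{LT}\le\rho/8$ of $x$. All these solutions thus remain in the ball of radius $\rho$.

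By (10), the vector $2^k(x((k+1)T)-\xi^-_{k+1})/r_0$ is within $1/4+1/4$ of $Q$. So $q_k$ exists. At the end of $I_j$,
$$
|\xi_{k_{j+1}}|\le\beta(\sigma,p_jT)+2\varepsilon_j\le\sigma,\tag{13}
$$
which closes the induction.

*Convergence and stability.* On $I_j$ we have
$$
|x(t)|+|u(t)|\le\beta(|\xi_{k_j}|,0)+\varepsilon_j.\tag{14}
$$
By (13), this quantity is bounded and tends to zero, uniformly in the initial state.

Fix an integer $K$. If $x(0)$ is small enough, its free motion satisfies (12) with $\xi_k=0$ for all $k\le K$. Then $q_0=\dots=q_{K-1}=0$, and the control vanishes on $[0,KT)$. On this interval the state tends to zero with $x(0)$. After this interval, (14) is as small as we wish if $K$ is large. This proves stability, and hence a $\mathcal{KL}$ estimate.

Let $\mathcal L$ be the set of controls so obtained. A control on $[0,t)$ is determined by at most $t/T$ of the symbols $q_k$, so $\operatorname{rate}(\mathcal L)\le R$.

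Under the additional hypotheses, a linear feedback provides controls satisfying (3) near the origin with $\beta(s,t)=cse^{-at}$. Use these controls, with $\sigma$ small. Since $p_j\ge\alpha k_j$, the bounds (13) and (14) show that $|x|+|u|$ on $I_{j+1}$ is exponentially small in $k_j$. Since $k_{j+2}\le(1+\alpha)^2k_j+(2+\alpha)p$, it is exponentially small in $t$. ∎

We denote by $v_x\in\mathcal L$ the control assigned to $x$. The next step turns confinement into global stability.

**Proposition 2.** *For every $R>R^*$ there is a stabilizing set $\mathcal S$ with $\operatorname{rate}(\mathcal S)\le R$. If $(A,B)$ is stabilizable and $0$ is interior to $U$, the convergence can be made exponential.*

*Proof.* Take a confining set $\mathcal U$ of rate at most $R$, and take $\mathcal L$ and $r_0$ from Proposition 1. By (A2) and continuous dependence, every state has an open neighborhood which a single word steers into $\{|x|<r_0\}$. Select countably many such neighborhoods $O_0,O_1,\dots$ covering $\mathbb R^n$, with words $w_0,w_1,\dots$. Put
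$$
W_k=\{w_0,\dots,w_k\},\qquad\mathcal S=\mathcal L\cup(\mathcal U*_W\mathcal L).
$$
Lemma 2, with $\mu=0$, gives $\operatorname{rate}(\mathcal S)\le R$.

Fix $x$. By (5), there is a compact set $K$ such that, for infinitely many $k$, some $u\in\mathcal U$ satisfies $\varphi(k,x,u)\in K$. Choose such a $k$ so large that $K\subset O_0\cup\dots\cup O_k$. Then a word $u|_{[0,k)}*w$, with $w\in W_k$, steers $x$ into $\{|x|<r_0\}$. The same word does so on a compact neighborhood of $x$, and the corresponding solutions are uniformly bounded while it is applied.

Cover each shell $\{i\le|x|\le i+1\}$ by finitely many of these neighborhoods. To each state with $|x|>r_0$, assign the word of a selected neighborhood containing it, taken from the cover of its own shell. Follow this word by $v_{x'}$, where $x'$ is the state reached. To each state with $|x|\le r_0$, assign $v_x$.

On any ball, only finitely many neighborhoods and initial words are used. The states and controls are therefore uniformly bounded and converge uniformly, at an exponential rate if this is so for $\mathcal L$. Stability is inherited from $\mathcal L$. ∎

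*Proof of Theorem 1.* (i) Choose $R$ with $R^*<R<\liminf b(t)/t$. Take $\mathcal S$ from Proposition 2, and then $t_0$ and a decoder from Lemma 1. The encoder computes $x'=\varphi(t_0,x(0),0)$. It sends the sequence which is decoded as $0_{t_0}*u$, where $u\in\mathcal S$ is the control assigned to $x'$.

By (A1) and continuous dependence, the free motions on $[0,t_0]$ are uniformly bounded on balls and tend to zero with $x(0)$. Thus (4) holds, and exponential convergence is preserved.

(ii) Suppose that the system is semi-globally stabilizable over $b$, and put $R=\limsup b(t)/t$. Lemma 5 gives $R\ge H(A)$.

For each $k\in\mathbb Z_+$, choose a scheme which works on a ball containing the compact set $\{\varphi(k,x,0):|x|\le k\}$. Let $\mathcal U_k$ be the range of its decoder, and put
$$
\mathcal U=\{0_k*u:\ k\in\mathbb Z_+,\ u\in\mathcal U_k\}.
$$
Every state is driven to the origin by some element of $\mathcal U$, so $\mathcal U$ is confining. Also $N_{\mathcal U}(t)\le1+(t+1)2^{b(t)}$. Hence $R\ge R_\infty$. ∎

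In the next proof, the drift of $z$ is stopped by running the local scheme on a fictitious state. The decoder need not know $z$ for this purpose.

*Proof of Theorem 2.* A confining set for (6) is confining for the $y$-subsystem, and $A$ is block triangular. Hence $R^*\ge\max\{H(A),R_y^*\}$. Fix $R$ above this maximum. It suffices to find a confining set of rate at most $R$. Let $\mathcal S$ be a stabilizing set of rate at most $R$ for the $y$-subsystem.

(a) Suppose first that $e^{Ft}$ is bounded for $t\ge0$. Apply Proposition 1 to the whole cascade, obtaining $\mathcal L$ and $r_0$. From any initial state, use a control of $\mathcal S$ until an integer time $k$ at which $|y(k)|\le r_0$. Then apply the control of $\mathcal L$ assigned to the state $(0,y(k))$. Let $(\tilde z,\tilde y)$ be the solution from that state, which converges to zero. Since the equation for $z$ is linear in $z$,
$$
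y(k+t)=\tilde y(t),\qquad z(k+t)=e^{Ft}z(k)+\tilde z(t).
$$
The true solution is bounded. So $\mathcal S*\mathcal L$ is confining, and its rate is at most $R$ by Lemma 2. As $H(F)=0$, we have $H(A)\le R_y^*$, and therefore $R^*=R_y^*$.

For general $F$, use its real Schur form. Each diagonal block is a scalar or a $2\times2$ matrix with distinct conjugate eigenvalues, so its exponential is bounded for $t\ge0$. Add these blocks to the $y$-subsystem one at a time, starting from the last. Each intermediate system inherits (A1) and (A2) from (6). By the case just proved, no step changes the minimal rate.

(b) By Proposition 2, we can choose $\mathcal S$ so that $y$ and $u$ converge exponentially. Along the resulting solutions,
$$
\frac d{dt}\ln(1+W(z))\le(|y|+|u|)\gamma(y,u),
$$
and the right-hand side is integrable. Hence $z$ is bounded, and $\mathcal S$ is confining for (6). ∎

*Proof of Theorem 3.* Assumption (A1) holds because $g$ is bounded. In coordinates adapted to the unobservable subspace, the system reads
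$$
\dot z=F_1z+F_2y+B_1u+g_1(C_oy),\qquad\dot y=F_oy+B_ou+g_o(C_oy).
$$
Here $(C_o,F_o)$ is observable and $(F_o,B_o)$ is controllable. If $A_o$ is the Jacobian of the $y$-subsystem at the origin, then $H(A)=H(F_1)+H(A_o)$.

*Upper bound.* For any point $a$, there is a word of length one which steers the linear system $\dot x=Fx+Bu$ from $a$ to the origin. Since $g$ is bounded, this word steers (7) from the unit ball about $a$ into a compact set which does not depend on $a$. The same holds for the $y$-subsystem.

By Lemma 3, the free motions of $y$ with $|y(0)|\le k$ lie, at time $k$, in $2^{(H(F_o)+o(1))k}$ unit balls. Let $W_k$ consist of the words associated with their centers. Then $\{0\}*_W\{0\}$ is confining for the $y$-subsystem, and Lemma 2 gives
$$
R_y^*\le\max\{H(A_o),H(F_o)\}.
$$

Now fix $R>\max\{H(A),H(F_o)\}$. For the $y$-subsystem, take a stabilizing set $\mathcal S$ of rate at most $R$. Take also $\mathcal L$ and $r_0$ from Proposition 1, with $\operatorname{rate}(\mathcal L)\le R-H(F_1)$. This is possible because $R-H(F_1)>H(A_o)$.

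If $|y(0)|\le r_0$ and $v_{y(0)}$ is applied, then $y$ and the terms forcing $z$ are uniformly bounded. If also $|z(0)|\le k$, Lemma 3 places the full state at time $k$ in one of $2^{(H(F_1)+o(1))k}$ unit balls. Let $W'_k$ be the associated words. The set $\mathcal S*(\mathcal L*_{W'}\{0\})$ is confining for (7), and its rate is at most $R$ by Lemma 2. Hence $R^*\le\max\{H(A),H(F_o)\}$.

*Lower bound.* Since $R^*\ge\max\{H(A),R_y^*\}$, it remains to prove $R_y^*\ge H(F_o)$. We may therefore work with the $y$-subsystem, drop the index $o$, and assume that $(C,F)$ is observable. By Proposition 2, it suffices to exclude a stabilizing set $\mathcal S$ with $\operatorname{rate}(\mathcal S)<R<H(F)$.

Suppose that there is one, and take $\eta$ from Lemma 4. Let $L$ be a global Lipschitz constant of $x\mapsto g(Cx)$. Choose $\delta\in(0,1)$ with
$$
e^{2\|F\|+L}(\|C\|+L)\,\delta\le\eta.
$$
There is $\ell>0$ such that
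$$
|g(s)-g(s')|\le\delta|s-s'|\qquad\text{whenever }|s|>\ell.\tag{15}
$$
Indeed, this is immediate if $|s-s'|\ge2\sup|g|/\delta$. Otherwise, for large $\ell$, the segment from $s$ to $s'$ lies in the region where $\|Dg\|\le\delta$.

Say that a solution *lingers* on $[k,k+1]$ if $|Cx(t)|\le\ell$ on a subset of this interval of measure greater than $\delta$. Let $\Delta$ be the difference of two solutions with the same control, one of which does not linger. Then $|\Delta(t)|\le e^{\|F\|+L}|\Delta(k)|$ on the interval. In the variation of constants formula, use (15) outside a set of times of measure at most $\delta$, and the constant $L$ on that set. This gives
$$
|\Delta(k+1)-e^F\Delta(k)|\le\eta|\Delta(k)|.\tag{16}
$$

We claim that, for any fixed control, the states at time $k$ whose solutions linger on $[k,k+1]$ have volume at most a constant $c$, independent of the control and of $k$.

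Put $M=\lceil2/\delta\rceil$. There is $\kappa>0$ such that, for every unit vector $a$, the set
$$
\{s\in[0,1]:|Ce^{Fs}a|\le\kappa\}
$$
has measure less than $M^{-2}$. Otherwise, compactness of the unit sphere would give a unit vector $a$ for which the analytic function $Ce^{Fs}a$ vanishes on a set of positive measure. This contradicts observability.

Among $M$ subsets of a unit interval, each of measure greater than $\delta$, the measures of the pairwise intersections sum to at least $M\delta-1\ge1$. Thus, among any $M$ lingering solutions, two satisfy $|Cx|\le\ell$ on a common set of measure at least $M^{-2}$. For $k+s$ in that set, their difference obeys
$$
|Ce^{Fs}\Delta(k)|\le c_1:=2\ell+2\|C\|e^{\|F\|}\sup|g|.
$$
It follows that $|\Delta(k)|\le c_1/\kappa$. The lingering states can therefore be covered by $M$ balls of radius $c_1/\kappa$, which proves the claim.

Let $D\subset E_+$ be any disc, and consider the stabilized solutions starting in $D$. For each restriction $w$ of a control of $\mathcal S$ to $[0,k)$, let $S_w$ be the set of states at time $k$ of those solutions which use $w$ and have not lingered before time $k$. Put $V_k=\sum_w\operatorname{vol}S_w$, so that $V_0=\operatorname{vol}D$.

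To pass from $k$ to $k+1$, split each $S_w$ according to the control on $[k,k+1)$ and remove the lingering states. By (16), Lemma 4 applies to each remaining piece. Inductively, all the sets $S_w$ are flat, and
$$
V_k\le2^{-R}V_{k+1}+c\,N_{\mathcal S}(k+1).
$$
The stabilized solutions from $D$ are uniformly bounded, so $V_k\le c_DN_{\mathcal S}(k)$ and $2^{-Rk}V_k\to0$. Iteration yields
$$
\operatorname{vol}D\le c\sum_{k\ge0}2^{-Rk}N_{\mathcal S}(k+1)<\infty.
$$
The right-hand side does not depend on $D$, which is a contradiction for large $D$. ∎

## 6 Conclusion

For an asymptotically controllable $C^1$ system with forward complete free motions, a channel must be fast enough to overcome the unstable eigenvalues at the equilibrium and to prevent escape to infinity. Any rate above both thresholds gives global stabilization, whatever the delay. The second threshold is zero for systems with bounded free motions. We have also computed the minimal rate for the feedforward cascades of Corollary 1 and the Lur'e systems of Theorem 3.

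In general, $R_\infty$ is defined by an infimum, and we have no closed formula for it. Our sufficiency results are existence statements. They use the model and the full state, they give no useful bound on the length of the transient, and their robustness is limited to the small disturbances of Corollary 3. How the transient and the disturbance margin behave as the rate approaches $R^*$ is left open.

## Appendix

### Proof of the claims in Example 2

Assumption (A1) is clear. For (A2), apply $u=(0,-y(0))$ for one unit of time, and $u=(-2z,0)$ afterwards.

Let $\mathcal U$ satisfy $\operatorname{rate}(\mathcal U)<R<\infty$. Choose an integer $p\ge2$ with $p>R\ln2$. For $y\ne0$,
$$
\frac{|u_1|}{1+e^{u_1^2}y^2}\le p!\,|y|^{-1/p}.\tag{17}
$$
This is immediate if $|u_1|\le|y|^{-1/p}$. Otherwise it follows from $e^{u_1^2}\ge u_1^{2p}/p!$.

Define
$$
\psi(t,y_0)=\min_{u\in\mathcal U}\Big|y_0+\int_0^tu_2(s)\,ds\Big|.
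$$
On bounded time intervals this is a minimum of finitely many continuous functions. For fixed $t$, the set of $y_0$ with $\psi(t,y_0)<s$ has measure at most $2sN_{\mathcal U}(t)$. Hence
$$
\int_0^1\psi(t,y_0)^{-1/p}\,dy_0\le\int_0^1\Big(\frac{2N_{\mathcal U}(t)}{s}\Big)^{1/p}ds\le2\,(2N_{\mathcal U}(t))^{1/p}.
$$
Since $p>R\ln2$, the last expression is integrable against $e^{-t}$. By Tonelli's theorem, some $y_0\in[0,1]$ satisfies
$$
J:=p!\int_0^\infty e^{-t}\psi(t,y_0)^{-1/p}\,dt<\infty.
$$
By (17) and variation of constants, the solution from $(J+1,y_0)$ has $z(t)\ge e^t$ for every $u\in\mathcal U$. Thus $\mathcal U$ is not confining. ∎

### Proof of Corollary 2

Let $f$ and $\tilde f$ agree for $|x|\ge\ell$. Fix $R$ above the minimal rate of $f$, and let $\mathcal S$ be a stabilizing set for $f$ of rate at most $R$. Choose an integer $q\ge1$ which bounds $|f|$ on $\{|x|\le\ell+1\}\times U$.

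A stabilized solution of $f$ which starts outside the ball of radius $\ell+1$ spends at least $1/q$ consecutive units of time in that ball before it first reaches radius $\ell$. So, from any initial state, the stabilized solution lies in the larger ball at some time $i/q$ up to which it is also a solution of $\tilde f$. Here $i=0$ is allowed.

Consider the controls
$$
0_k*u|_{[0,i/q)}*0,\qquad k,i\in\mathbb Z_+,\quad u\in\mathcal S.
$$
They have at most $1+(t+1)(qt+2)N_{\mathcal S}(t)$ restrictions to $[0,t)$, so their rate is at most $R$. For every initial state and every $k$, one of them brings the solution of $\tilde f$ into the ball of radius $\ell+1$ at a time $k+i/q$. At the next integer time, the state lies in a fixed compact set, by (A1).

This set of controls is therefore confining for $\tilde f$. Since the two values of $H(A)$ agree, the minimal rate of $\tilde f$ is at most $R$. Exchanging $f$ and $\tilde f$ completes the proof. ∎

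### Proof of Corollary 3

Group the bits into frames of $q$ bits and duration $\tau=q/R$, with $q$ so large that $(q-1)/\tau>R^*$. Reserve the first bit of each frame as a flag. Counted from the start of any frame, the other bits form one and the same channel, of rate $(q-1)/\tau$. Theorem 1 provides a scheme for this channel and a function $\hat\beta$. Fix an integer $K$ with $K\tau>\theta$.

A *run* begins at a frame boundary $s$, the first one at $s=0$. The encoder samples $x(s)$, starts the scheme from this state, and computes the undisturbed closed-loop solution $\bar x$. At each time $s+k\tau$, $k\ge1$, it tests whether $|x-\bar x|\le1/k$. At the first failure it raises the flag. Both ends then continue the run until time $s+(k+K)\tau$, when the flag has arrived, and begin a new run. If $d=0$, no test fails, and (4) holds.

Given $r$ and $\varepsilon$, choose $\varepsilon'>0$ with $2\varepsilon'\le\min\{1,r\}$ and $\hat\beta(2\varepsilon',0)+\varepsilon'\le\varepsilon$. Let $L$ be a Lipschitz constant of $f$ in $x$ for $|x|,|u|\le\hat\beta(r,0)+1$, and put $\Gamma=e^{L(K+1)\tau}$. Choose an integer $k_0$, and then $\delta>0$, so that
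$$
\hat\beta(r,k_0\tau)\le\varepsilon',\qquad\frac{\Gamma}{k_0}\le\frac{\varepsilon'}2,\qquad\delta k_0\tau e^{Lk_0\tau}\le\frac1{k_0},\qquad\Gamma\delta(K+1)\tau\le\frac{\varepsilon'}2.
$$

Consider a run with $|x(s)|\le r$. By Gronwall's inequality, $|x-\bar x|\le1/k_0$ during the first $k_0$ frames, so the first $k_0$ tests succeed. Every later instant of the run comes at most $K+1$ frames after a successful test with index $k\ge k_0$. Hence $|x-\bar x|\le\varepsilon'$ throughout the run.

If the run ends, its final state has norm at most $\hat\beta(r,k_0\tau)+\varepsilon'\le2\varepsilon'\le r$, so the argument applies to the next run. The first run therefore satisfies the required estimate, and in all later runs $|x|+|u|\le\hat\beta(2\varepsilon',0)+\varepsilon'\le\varepsilon$. ∎
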